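# Lower bounds for distributed subgradient-free descent–ascent with mismatched smoothing in two-network zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the limiting accuracy of the distributed subgradient-free algorithm of Yue and Meng, run with a fixed smoothing parameter $\mu$ and regular diminishing step sizes. The costs are Lipschitz and strictly convex-concave, and the strategy sets are compact and convex with nonempty interiors. The perturbations have finite moments and are rotation invariant in each player's variable. Each network then follows, on average, the gradient of the cost smoothed by its own kernel. If the two kernels coincide, the worst-case limiting duality gap has order $\mu$. If they differ at all and both strategies have dimension at least two, we construct for every small $\mu$ a game on which the gap almost surely stays above a constant independent of $\mu$. With a small strong convexity modulus $\sigma$, the exact order is $\min\{1,\sqrt{\mu/\sigma}\}$. For different kernels and strategies of dimension $d\ge4$, the worst-case upper limit of the weaker cost error used by Yue and Meng lies between multiples of $\mu^{6/(d+1)}$ and $\mu^{1/(4d+4)}$. Their $O(\mu)$ bound thus has the optimal order for untruncated Gaussian perturbations, and fails when $d\ge6$ and each player's perturbation is truncated to a ball.

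## I. Introduction

In a two-network zero-sum game, two groups of cooperating agents control the two arguments of a convex-concave cost. Gharesifard and Cortés [1] gave distributed dynamics for finding the Nash equilibrium, and Lou et al. [2] treated switching and unbalanced graphs. Yue and Meng [3] replaced subgradients by cost measurements. They extended the Gaussian oracle of [4] to a two-variable oracle, in which an agent perturbs both its own strategy and its estimate of the opponent's. The perturbations are Gaussian vectors restricted to symmetric sets $\mathcal U$ and $\mathcal W$. Their main theorem asserts an almost sure limiting cost error of order $\mu$. We ask whether this order can be improved, and for which perturbation laws it holds.

The choice of law is usually treated as a matter of bias and variance; see [5, Remark 1]. That view suffices for averaged iterates [6] and for suitably vanishing smoothing [5], [7]. The work closest to our question is that of Drusvyatskiy, Fazel and Ratliff [8]. They regard independent spherical sampling as gradient play in a game in which each player has a differently smoothed cost. They prove that this game stays strongly monotone if the Jacobian is Lipschitz and the sampling radius is small enough. On the negative side, Hsieh, Mertikopoulos and Cevher [9] found attracting cycles in almost bilinear games, but their costs are not convex-concave. The lower bounds in [10], [11] concern query counts and convergence rates. To our knowledge, the effect of the sampling law on the limiting accuracy in Lipschitz convex-concave games has not been determined.

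This paper makes three contributions, all under the assumptions of Sections II and III. First, when both dimensions are at least two, the worst-case limiting duality gap tends to zero with $\mu$ if and only if the networks smooth with the same kernel. We find its exact order in both cases, including the dependence on a small strong convexity modulus. Second, with different kernels and equal dimensions $d\ge4$, the worst-case cost error of [3] is $\mu^{\Theta(1/d)}$ as $\mu\to0$. Third, if both networks use one law and perturb the two variables independently, only the Gaussian law gives equal kernels. Truncating the two perturbations separately, perturbing only one's own variable, or using unequal smoothing parameters each destroys the guarantee. The lower bounds concern the iterates of this family of algorithms, and hold almost surely from every initial state.

Section II states the problem, and Section III describes the algorithm and its kernels. Section IV contains the bounds, Section V applies them to specific oracles, and Section VI concludes. The lemmas are proved in the appendices.

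*Notations:* Norms are Euclidean, $z=(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, $n=n_1+n_2$, and $x_{(1)}$ is the first coordinate of $x$. We write $H(r)=\sqrt{1+r^2}-1$, and "a.s." for almost surely. Unless stated otherwise, the positive constants $c,C$ may change between lines and depend on the fixed data: the sets, graphs, Lipschitz bound, sampling laws and step sizes. They do not depend on $\mu$, $\sigma$, the game or the initial states.

## II. Preliminaries and Problem Statement

### A. Graph theory

Network $\iota\in\{1,2\}$ has $m_\iota$ agents and a strongly connected directed graph. Its weight matrix $A_\iota$ is row-stochastic with positive diagonal. By the Perron–Frobenius theorem, there are a positive probability vector $\rho_\iota$ with $\rho_\iota^TA_\iota=\rho_\iota^T$ and a number $\gamma\in(0,1)$ such that
$$|[A_\iota^k]_{ii'}-\rho_{\iota i'}|\le C\gamma^k,\qquad [A_\iota^k]_{ii}\ge c.\tag{1}$$
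Every agent also observes at least one agent of the other network.

### B. Saddle point and error measures

Let $\mathcal X\subset\mathbb R^{n_1}$ and $\mathcal Y\subset\mathbb R^{n_2}$ be compact and convex, and let $\mathcal Z=\mathcal X\times\mathcal Y$. We assume that, after a translation, both sets contain the centered ball of radius $R>0$ and lie in the centered ball of radius $\bar R$.

A continuous, strictly convex-concave $F$ has a unique saddle point $z^*=(x^*,y^*)$ on $\mathcal Z$, which is the Nash equilibrium. The duality gap and the cost error are
$$\mathrm{Gap}(z)=\max_{y'\in\mathcal Y}F(x,y')-\min_{x'\in\mathcal X}F(x',y),\qquad \mathrm{Err}(z)=F(x,y^*)-F(x^*,y).$$
They satisfy $0\le\mathrm{Err}\le\mathrm{Gap}$ and vanish at $z^*$. Both are $\sqrt2D$-Lipschitz if $F$ is $D$-Lipschitz. The two errors bounded in [3], namely $F(x,y^*)-F(z^*)$ and $F(z^*)-F(x^*,y)$, are nonnegative and sum to $\mathrm{Err}(z)$.

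### C. A martingale inequality

Let $\varepsilon_k$ be square-integrable martingale differences with conditional variances $V_k$. The Dubins–Savage inequality [12] states that, for $a,b>0$,
$$\mathbb P\Big(\exists K:\ \sum_{k\le K}\varepsilon_k\ge a+b\sum_{k\le K}V_k\Big)\le\frac1{1+ab}.\tag{2}$$

### D. Problem statement

Fix $D>0$. A *game* consists of Lipschitz convex-concave local costs $f_{1i},f_{2j}$ on $\mathbb R^n$ such that
$$F=\sum_{i=1}^{m_1}f_{1i}=\sum_{j=1}^{m_2}f_{2j}$$
is $D$-Lipschitz and strictly convex-concave on $\mathbb R^n$. For $\sigma\ge0$, let $\mathcal C_\sigma$ be the class of games for which $F$ is $\sigma$-strongly convex in $x$ and $\sigma$-strongly concave in $y$ on $\mathcal Z$. We seek the worst-case limiting values of $\mathrm{Gap}$ and $\mathrm{Err}$ over these classes. We read $\mu/0$ as $\infty$.

## III. The Subgradient-Free Algorithm and Its Kernels

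### A. The algorithm

From $x_i^0\in\mathcal X$ and $y_j^0\in\mathcal Y$, the algorithm of [3] performs the projected updates
$$\begin{aligned}
x_i^{k+1}&=P_{\mathcal X}\Big(\sum_{i'}[A_1]_{ii'}x_{i'}^k-\frac{\alpha_k}{[A_1^k]_{ii}}g_{1i}^k\Big),\\
y_j^{k+1}&=P_{\mathcal Y}\Big(\sum_{j'}[A_2]_{jj'}y_{j'}^k+\frac{\alpha_k}{[A_2^k]_{jj}}g_{2j}^k\Big).
\end{aligned}\tag{3}$$
The denominators are computed by an auxiliary consensus recursion. Let $z_{1i}^k$ consist of $x_i^k$ and a convex combination of the states $y_j^k$ observed by agent $i$, and define $z_{2j}^k$ symmetrically. With random perturbations $\zeta=(\xi,\eta)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, the oracles are
$$g_{1i}^k=\kappa_1\frac{f_{1i}(z_{1i}^k+\mu\zeta_{1i}^k)-f_{1i}(z_{1i}^k)}{\mu}\,\xi_{1i}^k,\qquad
g_{2j}^k=\kappa_2\frac{f_{2j}(z_{2j}^k+\mu\zeta_{2j}^k)-f_{2j}(z_{2j}^k)}{\mu}\,\eta_{2j}^k.$$
Let $\mathcal F_k$ denote the history before the perturbations of step $k$ are drawn.

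**Assumption 3.1.** The perturbations are independent over agents and steps. Those of network $\iota$ have a law $\mathcal P_\iota$ with finite moments of all orders, invariant under separate orthogonal transformations of $\xi$ and $\eta$. The gains satisfy $\kappa_1\mathbb E_{\mathcal P_1}\|\xi\|^2=n_1$ and $\kappa_2\mathbb E_{\mathcal P_2}\|\eta\|^2=n_2$.

**Assumption 3.2.** The step sizes are positive, $\sum_k\alpha_k^2<\infty$, and $1/\alpha_{k+1}-1/\alpha_k\le C_\alpha$ for some $C_\alpha>0$.

Assumption 3.2 implies $\sum_k\alpha_k=\infty$. It covers $\alpha_k=\alpha_0(k+1)^{-b}$ with $1/2<b\le1$.

**Remark 3.1.** Other positive gains, such as $\kappa_1=\kappa_2=1$ in [3], reduce to Assumption 3.1 by dilating $x,\xi$ by one factor and $y,\eta$ by another. Recursion (3) keeps its form, and the sets, $D$ and $\sigma$ change by fixed factors. The two kernels defined below undergo the same linear map. All orders in this paper therefore hold for arbitrary positive gains.

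### B. The two smoothing kernels

Let $b_\iota$ be uniform in the unit ball of $\mathbb R^{n_\iota}$ and independent of $\zeta$. Define probability measures $\nu_1,\nu_2$ by
$$\int f\,d\nu_1=\frac{\mathbb E_{\mathcal P_1}[\|\xi\|^2f(\|\xi\|b_1,\eta)]}{\mathbb E_{\mathcal P_1}\|\xi\|^2},\qquad
\int f\,d\nu_2=\frac{\mathbb E_{\mathcal P_2}[\|\eta\|^2f(\xi,\|\eta\|b_2)]}{\mathbb E_{\mathcal P_2}\|\eta\|^2}.$$
These *kernels* inherit the invariance and the finite moments of $\mathcal P_\iota$. Write
$$f^{[\iota]}(z)=\int f(z+\mu\zeta)\,\nu_\iota(d\zeta),\qquad \Psi=(\nabla_xF^{[1]},-\nabla_yF^{[2]}).$$

The next lemma, proved in Appendix A, collects classical facts. Part (i) is the sphere-to-ball identity of [13]; see also [7], [8]. Part (ii) is Stein's characterization of the Gaussian as the fixed point of the zero-bias transform [14].

**Lemma 3.1.** *Suppose that Assumption 3.1 holds.*

(i) *The conditional means of $g_{1i}^k$ and $g_{2j}^k$ are $\nabla_xf_{1i}^{[1]}(z_{1i}^k)$ and $\nabla_yf_{2j}^{[2]}(z_{2j}^k)$. The field $\Psi$ is Lipschitz, and $\|\Psi\|\le\sqrt2D$.*

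(ii) *If $\mathcal P_\iota$ is Gaussian, then $\nu_\iota=\mathcal P_\iota$. If $\mathcal P_1=\mathcal P_2$ and $\xi,\eta$ are independent, then $\nu_1=\nu_2$ if and only if both $\xi$ and $\eta$ are Gaussian.*

(iii) *If $\mathcal P_1=\mathcal P_2$ is invariant under all orthogonal transformations of $\mathbb R^n$, then $\nu_1=\nu_2$.*

## IV. Main Results

We first reduce the asymptotics of (3) to deterministic paths. We then prove the upper bounds and construct the games that give the lower bounds. Throughout, $z^k=(x_i^k,y_j^k)$ for an arbitrary fixed pair of agents.

### A. Almost sure consensus and limit paths

Let $\bar z^k=(\bar x^k,\bar y^k)=(\sum_i\rho_{1i}x_i^k,\sum_j\rho_{2j}y_j^k)$, and let $\Lambda$ be the compact random set of its limit points. Interpolate linearly so that $\bar z(\tau_k)=\bar z^k$, where $\tau_k=\sum_{k'<k}\alpha_{k'}$. The following version of the ODE method [15] is proved in Appendix B.

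**Lemma 4.1.** *Under Assumptions 3.1 and 3.2, the following hold a.s. First, $z^k-\bar z^k\to0$. Second, every sequence of shifts $\bar z(\tau_k+\cdot)$ with $k\to\infty$ has a subsequence converging locally uniformly to a Lipschitz curve $z:\mathbb R\to\Lambda$. For almost every time, this curve satisfies*
$$\langle\dot z+\Psi(z),z-z'\rangle\le0\quad\text{for all }z'\in\mathcal Z.\tag{4}$$
*Its speed is at most $\sqrt2D$, and $\dot z=-\Psi(z)$ in the interior of $\mathcal Z$.*

We call these curves *limit paths*. Every point of $\Lambda$ is the value at time zero of a limit path.

### B. Upper bounds

The convergence in part (i) below is essentially the result of [3]. We include it for comparison.

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold, and let $0<\mu\le1$.*

(i) *If $\nu_1=\nu_2$, then for every game $z^k$ converges and $\lim_k\mathrm{Gap}(z^k)\le C\mu$ a.s. There is a game, belonging to $\mathcal C_\sigma$ for all small $\sigma$, with $\lim_k\mathrm{Err}(z^k)\ge c\mu$ a.s. for each small $\mu$.*

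(ii) *For arbitrary kernels and every game in $\mathcal C_\sigma$, a.s.,*
$$\limsup_k\mathrm{Gap}(z^k)\le C\min\{1,\sqrt{\mu/\sigma}\},\qquad \limsup_k\mathrm{Err}(z^k)\le C\mu^{1/(2n+4)}.$$

**Proof.** The functions $F^{[\iota]}$ are strictly convex-concave, and $|F^{[\iota]}-F|\le C\mu$. Hence (4) gives
$$\begin{aligned}
\langle\dot z,z-z'\rangle&\le F^{[1]}(x',y)-F^{[1]}(z)+F^{[2]}(z)-F^{[2]}(x,y')\\
&\le F(x',y)-F(x,y')+C\mu.
\end{aligned}\tag{5}$$
If $z(0)$ is a point of $\Lambda$ farthest from $z'$, both right-hand sides are nonnegative at $z(0)$. To see this, average (5) over $[-\tau,0]$ and let $\tau\downarrow0$.

(i) Take $z'=z_\mu$, the saddle point of $F^{[1]}=F^{[2]}$. The first right-hand side in (5) is negative unless $z=z_\mu$. Thus $\Lambda=\{z_\mu\}$, and $|F^{[1]}-F|\le C\mu$ gives $\mathrm{Gap}(z_\mu)\le C\mu$.

For the lower bound, divide
$$F=\tfrac D4\big(|x_{(1)}|+\tfrac12x_{(1)}+H(\|x\|)-H(\|y\|)\big)$$
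equally among the agents of each network. Here $z^*=0$, and $z_\mu\to0$ as $\mu\to0$ by strong convexity-concavity. So $z_\mu$ is interior for small $\mu$, and stationarity gives
$$\int\operatorname{sgn}(x_{\mu,(1)}+\mu\xi_{(1)})\,d\nu_1\to-\tfrac12.$$
Under $\nu_1$, the law of $\xi_{(1)}$ is symmetric and has no atoms. Therefore $|x_{\mu,(1)}|\ge c\mu$, and $\mathrm{Err}(z_\mu)\ge D|x_{\mu,(1)}|/8$.

(ii) Taking $z'=z^*$ shows that
$$\mathrm{Err}(z)\le C\mu\quad\text{at every point of }\Lambda\text{ farthest from }z^*.\tag{6}$$
Since $\mathrm{Err}(z)\ge\frac\sigma2\|z-z^*\|^2$, the set $\Lambda$ lies within $C\min\{1,\sqrt{\mu/\sigma}\}$ of $z^*$. This bounds the gap.

For the cost error, we quantify the recurrence argument used for contraction semigroups [16]. Take any limit path and put $\delta=\mu^{1/(n+2)}$. Cover $\mathcal Z$ by $K\le C\delta^{-n}$ sets of diameter at most $\delta$. Two of the points $z(0),z(-1),\dots,z(-K)$ lie in the same set. Let $T\in[1,K]$ be the time between them.

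Apply (5) at time $\tau$ with $z'=z(\tau+T)$, and at time $\tau+T$ with $z'=z(\tau)$. On adding, the cost terms cancel, so
$$\frac{d}{d\tau}\|z(\tau+T)-z(\tau)\|^2\le C\mu.$$
Integrating from the earlier of the two times to zero yields $\|z(T)-z(0)\|^2\le\delta^2+C\mu K\le C\delta^2$. Now (5) with $z'=z^*$ gives
$$\int_0^T\mathrm{Err}(z(\tau))\,d\tau\le\tfrac12\|z(0)-z^*\|^2-\tfrac12\|z(T)-z^*\|^2+C\mu T\le C\delta.$$
The integrand is nonnegative, bounded and $2D^2$-Lipschitz, so the integral is at least $c\,\mathrm{Err}(z(0))^2$. Thus $\mathrm{Err}\le C\sqrt\delta$ on $\Lambda$. ∎

### C. Lower bounds

Assume that $\nu_1\ne\nu_2$. The construction starts from a test function on which the two networks see derivatives of opposite signs. Let $\pi_\iota$ be the law of $(\xi_{(1)},\eta_{(1)})$ under $\nu_\iota$, and set
$$\psi_1(a)=\int H'(a+\xi_{(1)})\,d\nu_1,\qquad\psi_2(b)=\int H'(b+\eta_{(1)})\,d\nu_2.$$

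**Lemma 4.2.** *If Assumption 3.1 holds and $\nu_1\ne\nu_2$, there is an odd function $\phi\in C_c^\infty(\mathbb R^2)$ whose convolutions $\Phi_\iota=\phi*\pi_\iota$ satisfy*
$$\partial_1\Phi_1(0)=0,\qquad\partial_2\Phi_1(0)=-\psi_2'(0),\qquad\partial_2\Phi_2(0)=1.\tag{7}$$

The proof is in Appendix A.

Fix an integer $N$ with $1\le N\le\bar N:=\lfloor\min\{n_1,n_2\}/2\rfloor$. Write $x=(s_1,u_1,\dots,s_N,u_N,x^\circ)$ and $y=(t_1,v_1,\dots,t_N,v_N,y^\circ)$, where $x^\circ,y^\circ$ hold any remaining coordinates. Block $l$ is $q_l=(s_l,t_l,u_l,v_l)$, and its amplitude is $r_l=(s_l^2+t_l^2)^{1/2}$. Put $\mathbf s=(s_l)_l$, $\mathbf t=(t_l)_l$ and $\mathcal B=\{z:\|z\|^2\le3N\}$.

Choose an odd $\chi\in C_c^\infty(\mathbb R)$ with $\chi(s)=s$ for $|s|\le2\sqrt N$. Choose a smooth even convex $W$ that vanishes on $[-1,1]$, is positive elsewhere, and has compactly supported $W''\ge(1+\|\chi\|_\infty)|\chi''|$. Both functions depend only on $N$. For a small $\theta>0$ and $L>0$, put $\lambda=\theta^5/16$ and define
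$$\begin{aligned}
B_l(s,t,u,v)={}&\omega_l\chi(s)\chi(t)+W(s)-W(t)\\
&+\mu\Big[H\big(\tfrac u\mu\big)-\theta H\big(\tfrac v\mu\big)+\theta^3\chi(s)\phi\big(\tfrac u\mu,\tfrac v\mu\big)+\lambda H(s)\Big],\\
G(z)={}&\sum_{l=1}^NB_l(q_l)+J(\mathbf s)+H(\|x^\circ\|)-H(\|y^\circ\|)\\
&+\mu\lambda L^2\big[H(\|x\|/L)-H(\|y\|/L)\big].
\end{aligned}\tag{8}$$

If $N=1$, take $\omega_1=1$, $J=0$ and $\beta=0$. If $N\ge2$, put $Q=\mu^{-1/(N+1)}$ and choose distinct primes $Q_1,\dots,Q_N\in[Q,2Q]$. They exist for small $\mu$ by the prime number theorem. For a constant $\beta_0\in(0,1]$, set
$$\omega_l=Q/Q_l,\qquad\beta=\beta_0/Q,\qquad a_N=\sqrt{N-1/2},\qquad J(\mathbf s)=\beta\,\Gamma(\|\mathbf s\|-a_N).$$
Here $\Gamma$ is smooth, $\Gamma=0$ on $(-\infty,0]$, $\Gamma'=1$ on $[\mu,\infty)$, and $0\le\Gamma''\le2/\mu$.

The idea is as follows. Each pair $(s,t)$ rotates, while $v$ relaxes quickly to about $\mu\theta^2s/\psi_2'(0)$. Because of the opposite signs in (7), this adds about $\mu\theta^5s$ to $\dot s$, and the rotation grows. The term $J$ acts only when all $N$ rotations are nearly in phase. Energy therefore accumulates over long periods and is lost in short bursts, during which the cost error is large.

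**Lemma 4.3.** *Suppose that Assumptions 3.1 and 3.2 hold and $\nu_1\neq\nu_2$. There are $\theta,\beta_0,\mu_1>0$, depending only on $N$, the sampling laws, $m_1$ and an upper bound on $C_\alpha$, with the following property. Let $\mu\le\mu_1$, $R\ge2\sqrt N$ and $\bar R\le L\le1/\mu$, and run (3) from any initial state with $f_{1i}=G/m_1$ and $f_{2j}=G/m_2$.*

(i) *$G$ is strictly convex-concave and $D_0$-Lipschitz on $\mathbb R^n$, where $D_0$ depends only on $N$. It is $(\mu\lambda/3)$-strongly convex-concave on $\mathcal Z$, and its saddle point is $0$.*

(ii) *Almost surely, $\Lambda\subset\mathcal B$ and $r_l\ge3/8$ on $\Lambda$ for every $l$.*

(iii) *If $N\ge2$, then $\max_\Lambda J\ge\beta_0\mu^{3/(N+1)}$ a.s.*

Parts (i) and (ii) are proved in Appendix C, and part (iii) in Appendix D. They yield the main result.

**Theorem 4.2.** *Suppose that Assumptions 3.1 and 3.2 hold and $\nu_1\ne\nu_2$. There is $\mu_0>0$, depending only on the fixed data, such that the following hold for every $\mu\in(0,\mu_0]$.*

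(i) *Let $n_1,n_2\ge2$ and $0\le\sigma\le\mu_0$. There is a game in $\mathcal C_\sigma$ such that, from every initial state,*
$$\liminf_k\mathrm{Gap}(z^k)\ge c\min\{1,\sqrt{\mu/\sigma}\}\quad\text{a.s.}$$
*If $\sigma\le c\mu$, then a.s. $\liminf_k\|z^k-z^*\|\ge R/6$ and $\liminf_k\mathrm{Gap}(z^k)\ge c_0DR$, where $c_0>0$ is an absolute constant.*

(ii) *Let $n_1,n_2\ge4$. There is a game in $\mathcal C_0$ such that, from every initial state,*
$$\limsup_k\big[F(x_i^k,y^*)-F(x^*,y^*)\big]\ge c\,\mu^{3/(\bar N+1)}\quad\text{a.s.}$$

**Proof.** For $0<h\le R/(2\sqrt N)$, build $G$ with $\tilde\mu=\mu/h$ in place of $\mu$ and with $L=\bar R/h$. Put
$$F(z)=\frac{Dh}{D_0}G(z/h),\qquad f_{1i}=F/m_1,\qquad f_{2j}=F/m_2.$$
The states divided by $h$ follow (3) for $G$ on $\mathcal Z/h$, with smoothing parameter $\tilde\mu$ and steps $\alpha_kD/(D_0h)$. These steps satisfy Assumption 3.2 with the constant $C_\alpha D_0R/D$, for every such $h$. Lemma 4.3 therefore applies whenever $\mu/h^2$ is below a fixed threshold. In that case $F$ is $D$-Lipschitz, with modulus $D\lambda\mu/(3D_0h^2)$ on $\mathcal Z$.

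(i) Take $N=1$ and
$$h=\min\Big\{\frac R2,\sqrt{\frac{D\lambda\mu}{3D_0\sigma}}\Big\}.$$
Then $\mu/h^2\le C\max\{\mu,\sigma\}$, so the lemma applies for small $\mu_0$ and the game is in $\mathcal C_\sigma$.

Consider a limit point $z$ of the rescaled states. Let $y'$ have $t_1'=\operatorname{sgn}s_1$, let $x'$ have $s_1'=-\operatorname{sgn}t_1$, and set their other coordinates to zero. By (8),
$$G(x,y')-G(x',y)\ge|s_1|+|t_1|-C\tilde\mu\ge\tfrac38-C\tilde\mu\ge\tfrac13.$$
In the original variables, every limit point thus has gap at least $Dh/(3D_0)$ and norm at least $h/3$. If $\sigma\le c\mu$, then $h=R/2$. Since $N=1$, the constant $D_0$ is absolute.

(ii) Take $N=\bar N$ and $h=R/(2\sqrt N)$. The function $x\mapsto G(x,0)-J(\mathbf s)$ is convex and even, so it is minimized at $0$. Hence $G(x,0)-G(0,0)\ge J(\mathbf s)$, and Lemma 4.3(iii) gives the claim. ∎

**Remark 4.1.** In these games $F$, $F^{[1]}$ and $F^{[2]}$ are even and have the same saddle point. The error is caused by instability, with no displacement of the equilibrium. The games must depend on $\mu$: for a fixed game, (6) shows that $\Lambda$ shrinks to $z^*$ as $\mu\to0$. Theorem 4.2 limits guarantees that are uniform over the class, as the one in [3] is.

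## V. Examples

The following examples are analytical consequences of the theorems.

**Example 1 (truncated Gaussians).** As in [3], let $\xi$ and $\eta$ be independent standard Gaussian vectors conditioned on $\mathcal U$ and $\mathcal W$. Take these sets to be rotation invariant and of positive measure. By Lemma 3.1(ii), the kernels coincide exactly when both sets have null complements. In that case, Theorem 4.1(i) confirms the order $\mu$ of [3] and shows that it is optimal.

Now let $\mathcal U,\mathcal W$ be balls of any finite radii, $n_1=n_2=6$ and $\alpha_k=0.1/(k+1)$. On any strongly connected unbalanced graphs, the games of Theorem 4.2(ii) satisfy the hypotheses of [3], with Lipschitz constants independent of $\mu$. Yet
$$\limsup_k\big[F(x_i^k,y^*)-F(x^*,y^*)\big]\ge c\mu^{3/4}\quad\text{a.s.},$$
while the lower limit is at most $C\mu$ by (6). For small $\mu$, the limit asserted in [3, Theorem 4.2] therefore does not exist, and its bound is exceeded infinitely often. The same holds in all higher dimensions. The step that fails is [3, Lemma 3.1(ii)], which omits the boundary term in Gaussian integration by parts.

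**Example 2 (one-variable oracles).** Suppose that each network perturbs only its own variable, as the oracles in [17] do. Then $\nu_1$ is concentrated on $\{\eta=0\}$, which is a null set for $\nu_2$. Theorem 4.2 applies even to untruncated Gaussians. When $n_1,n_2\ge2$, perturbing the opponent's variable, as proposed in [3], is therefore necessary for a uniformly vanishing limiting gap.

**Example 3 (unequal smoothing parameters).** Let the networks use untruncated two-variable Gaussian oracles with parameters $\mu$ and $b\mu$, for a fixed positive $b\ne1$. Then $\nu_1=\mathcal N(0,I)$ and $\nu_2=\mathcal N(0,b^2I)$. For $n_1,n_2\ge2$ and small $\mu$, the worst-case limiting gap over $\mathcal C_0$ is at least $c_0DR$. The threshold $\mu_0$ depends on $b$, but this lower bound does not.

**Example 4 (bounded perturbations).** Independent uniform perturbations on two spheres, the law used in [7], [8], give different kernels by Lemma 3.1(ii). This does not conflict with those papers, whose guarantees assume smoothness. By Lemma 3.1(iii), the order $\mu$ is restored by sampling $(\xi,\eta)$ on one sphere in $\mathbb R^n$, as in [6]. Likewise, Example 1 is repaired by conditioning the joint Gaussian vector on a single ball.

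## VI. Conclusion

For rotation-invariant sampling and strategies of dimension at least two, the worst-case limiting duality gap of (3) is determined by whether the two kernels coincide. For small $\mu$ and $\sigma$, it has order $\mu$ if they do and $\min\{1,\sqrt{\mu/\sigma}\}$ if they do not. In the latter case, for equal dimensions $d\ge4$, the exponent of the worst-case cost error is of order $1/d$. We have not determined this exponent exactly, and the lower bounds for different kernels do not cover a player with a one-dimensional strategy.

## Appendix A

*Proof of Lemma 3.1.* (i) Given $\|\xi\|=r>0$ and $\eta$, the vector $\xi$ is uniform on a sphere. For Lipschitz $f$, the divergence theorem gives
$$\frac1\mu\mathbb E\big[(f(z+\mu\zeta)-f(z))\xi\ \big|\ r,\eta\big]=\frac{r^2}{n_1}\nabla_x\mathbb E_{b_1}f(x+\mu rb_1,y+\mu\eta).$$
Multiply by $\kappa_1$ and average, using dominated convergence. The second network is symmetric. The left side shows that $\Psi$ is Lipschitz. The bound on $\|\Psi\|$ holds because each $F^{[\iota]}$ is $D$-Lipschitz.

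(ii) Applying the same identity to $f=e^{\mathrm i(a^Tx+b^Ty)}$ gives, for characteristic functions,
$$\kappa_1\nabla_a\widehat{\mathcal P}_1(a,b)=-a\,\hat\nu_1(a,b),\qquad\kappa_2\nabla_b\widehat{\mathcal P}_2(a,b)=-b\,\hat\nu_2(a,b).\tag{9}$$
Thus $\nu_\iota=\mathcal P_\iota$ in the Gaussian case. If $\mathcal P_1=\mathcal P_2$ has independent components, the $\xi$-marginal of $\nu_2$ is the law of $\xi$. If also $\nu_1=\nu_2$, then (9) shows that the characteristic function $\varphi$ of $\xi$ solves $\kappa_1\nabla\varphi=-a\varphi$. So $\xi$ is Gaussian, and likewise $\eta$.

(iii) Here $\kappa_1=\kappa_2$, and $\widehat{\mathcal P}_1$ is a function of $\|a\|^2+\|b\|^2$. Then (9) gives $\hat\nu_1=\hat\nu_2$. ∎

*Proof of Lemma 4.2.* Invariance gives $\hat\nu_\iota(a,b)=\hat\pi_\iota(\|a\|,\|b\|)$, so $\pi_1\ne\pi_2$. The left sides of (7) are three linear functionals of $\phi$. A linear relation among them implies, by Fourier transformation,
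$$(c_1a+c_2b)\hat\pi_1(a,b)+c_3b\,\hat\pi_2(a,b)=0\quad\text{on }\mathbb R^2.$$
Approaching the origin along the axes gives $c_1=0$ and $c_3=-c_2$. Since $\hat\pi_1-\hat\pi_2$ is continuous and not identically zero, $c_2=0$. The functionals are thus independent, and their values can be prescribed. They vanish on even functions, so $\phi$ may be replaced by its odd part. ∎

## Appendix B

*Proof of Lemma 4.1.* In this appendix, constants may also depend on $\mu$ and the game. Let $\Theta_k$ be one plus the sum of the squared norms of all perturbations at step $k$. These variables are i.i.d. with finite moments, and every oracle has norm at most $C\Theta_k$.

Let $\delta_k$ be the largest of the distances $\|x_i^k-\bar x^k\|$ and $\|y_j^k-\bar y^k\|$. Each new state in (3) differs from the weighted average of its neighbors by at most $C\alpha_k\Theta_k$. Iterating and using (1), we obtain
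$$\|\bar z^{k+1}-\bar z^k\|\le C\alpha_k\Theta_k,\qquad\delta_k\le C\gamma^k+C\sum_{k'<k}\gamma^{k-k'}\alpha_{k'}\Theta_{k'}.$$
Assumption 3.2 gives $\alpha_{k'}\le C(1+k-k')\alpha_k$ for $k'\le k$, and hence $\gamma^k\le C\alpha_k$. By Minkowski's inequality, $\mathbb E\delta_k^4\le C\alpha_k^4$. Thus $\delta_k\to0$ a.s.

Let $\bar g^k$ be $(\sum_ig_{1i}^k,-\sum_jg_{2j}^k)$ with all base points $z_{1i}^k,z_{2j}^k$ replaced by $\bar z^k$. Then $\mathbb E[\bar g^k|\mathcal F_k]=\Psi(\bar z^k)$. Define $e^k$ by
$$\bar g^k+e^k=\Big(\sum_i\frac{\rho_{1i}g_{1i}^k}{[A_1^k]_{ii}},\ -\sum_j\frac{\rho_{2j}g_{2j}^k}{[A_2^k]_{jj}}\Big).$$
We have $\|e^k\|\le C(\delta_k+\gamma^k)\Theta_k$, so $\mathbb E\|e^k\|^4\le C\alpha_k^4$. The series $\sum_k\|e^k\|^4/\alpha_k^2$ and $\sum_k\alpha_k^2\Theta_k^4$ have finite means. Consequently,
$$\|e^k\|=o(\sqrt{\alpha_k}),\qquad\sqrt{\alpha_k}\,\Theta_k\to0\quad\text{a.s.}\tag{10}$$

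For $z'\in\mathcal Z$, put
$$E_k=\sum_i\rho_{1i}\|x_i^k-x'\|^2+\sum_j\rho_{2j}\|y_j^k-y'\|^2=\|\bar z^k-z'\|^2+O(\delta_k^2).$$
Nonexpansiveness of the projections and Jensen's inequality give
$$E_{k+1}\le E_k-2\alpha_k\langle\bar g^k,\bar z^k-z'\rangle+C\alpha_k(\|e^k\|+\delta_k\Theta_k+\alpha_k\Theta_k^2).$$
The last term does not depend on $z'$ and has mean $O(\alpha_k^2)$, so it is summable a.s. The martingales with increments $\alpha_k(\Theta_k-\mathbb E\Theta_k)$, $\alpha_k(\bar g^k-\Psi(\bar z^k))$ and $\alpha_k\langle\bar g^k-\Psi(\bar z^k),\bar z^k\rangle$ are bounded in $L^2$, and converge a.s.

Convergence of the first gives $\|\bar z(\tau)-\bar z(\tau')\|\le C|\tau-\tau'|+o(1)$ as $\tau,\tau'\to\infty$. The Arzelà–Ascoli argument then yields Lipschitz subsequential limits with values in $\Lambda$. Convergence of the other two shows that every such limit satisfies
$$\|z(\tau')-z'\|^2-\|z(\tau)-z'\|^2\le-2\int_\tau^{\tau'}\langle\Psi(z),z-z'\rangle$$
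for all $\tau<\tau'$ and $z'\in\mathcal Z$. Differentiation gives (4), and hence the differential equation at interior points. Finally, take $z'=z(\tau-\epsilon)$ in (4), divide by $\epsilon$ and let $\epsilon\downarrow0$. This gives $\|\dot z\|\le\|\Psi(z)\|$. ∎

## Appendix C

*Proof of Lemma 4.3(i) and (ii).* We fix $\theta$ small and then take $\mu$ small. Constants here and in Appendix D are uniform in $L$, the sets, $\omega_l\in[1/2,1]$ and $\beta_0\le1$. Note that $\beta\to0$ as $\mu\to0$. We often omit the block index, and write $p=(u,v)$ and $\hat p=(\hat u,\hat v)=p/\mu$.

**Step 1: properties of $G$.** The functions $\chi,\phi$ have compact supports, and $H''>0$. For small $\theta$, the choice of $W$ therefore gives
$$B_{ss}\ge\mu\lambda H''(s),\qquad B_{uu}\ge\frac{H''(\hat u)}{2\mu},\qquad B_{su}=\theta^3\chi'(s)\,\partial_1\phi(\hat p).$$
Since $\lambda=\theta^5/16$, we have $B_{su}^2\le B_{ss}B_{uu}$ for small $\theta$. Also $B_{tt}\le0$, $B_{tv}=0$, and
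$$\mu B_{vv}=-\theta H''(\hat v)+\theta^3\chi(s)\,\partial_2^2\phi(\hat p)\le0.$$
So each block is convex-concave. The Hessian of $L^2H(\|x\|/L)$ is positive definite and at most $I$ everywhere, and it is at least $I/3$ for $\|x\|\le L$. This gives strict and strong convexity-concavity.

If $\theta^3\|\phi\|_{C^1}\le1$ and $\mu L\le1$, the gradient of each term in (8) is bounded in terms of $N$ alone. Finally, $G$ is even, so $\nabla G(0)=0$. This proves (i).

**Step 2: confinement.** Since $\mu H(u/\mu)\ge|u|-\mu$,
$$\mathrm{Err}(z)\ge\sum_l\big[W(s_l)+W(t_l)+|u_l|+\theta|v_l|\big]+H(\|x^\circ\|)+H(\|y^\circ\|)-C\mu.$$
By (6), $\max_\Lambda\|z\|^2\le2N+o(1)$ as $\mu\to0$. Hence $\Lambda\subset\operatorname{int}\mathcal B\subset\operatorname{int}\mathcal Z$, and limit paths solve $\dot z=-\Psi(z)$. From now on, a dot denotes the derivative along this field.

Put $J_l=\partial_{s_l}J^{[1]}$. Then $|J_l|\le\beta$. Also $s_lJ_l\ge0$, because $J^{[1]}$ is convex and even in $s_l$. The terms of $B_l$ outside the bracket have bounded second derivatives, so on $\mathcal B$,
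$$\dot s_l=-\omega_lt_l-W'(s_l)-J_l+O(\mu),\qquad\dot t_l=\omega_ls_l-W'(t_l)+O(\mu).\tag{11}$$
As $sW'(s)\ge|W'(s)|$, the derivative of $r_l^2/2$ is at most $C\mu-|W'(s_l)|-|W'(t_l)|$.

Take a limit path such that $z(0)$ maximizes $r_l$ on $\Lambda$. Then $\int_{-4\pi}^0(|W'(s_l)|+|W'(t_l)|)\le C\mu$. By (11), on this interval $(s_l,t_l)$ stays within $C(\mu+\beta)$ of a uniform rotation of radius $r_l(0)$ that makes at least one full turn. If $r_l(0)^2\ge1+1/(8N)$, the integral would be at least $c$, which is impossible for small $\mu$. Therefore
$$r_l^2<1+\frac1{8N}\quad\text{on }\Lambda,\text{ for every }l.\tag{12}$$

**Step 3: an increasing quadratic form.** Put $\varrho=\min\{\|\hat p\|,1\}$ and $M=\varrho\|\hat p\|\ge\varrho^2$. With constants independent of $\theta$,
$$\begin{gathered}
|\Phi_1(\hat p)|+|\partial_2\Phi_2(\hat p)-1|+\|\hat p\|\,\|\nabla\Phi_\iota(\hat p)\|\le C\varrho,\\
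|\Phi_1(\hat p)+\psi_2(\hat v)|\le C\varrho^2,\qquad\hat u\psi_1(\hat u)+\hat v\psi_2(\hat v)\ge cM.
\end{gathered}\tag{13}$$
For $\|\hat p\|\le1$, the upper bounds follow from oddness, (7) and Taylor's theorem. For $\|\hat p\|\ge1$, they follow from boundedness and from $\|\nabla\Phi_\iota(\hat p)\|\le C/\|\hat p\|$, a consequence of compact support and Markov's inequality. The lower bound holds because each $\psi_\iota$ is odd with positive derivative.

Suppose that $z\in\mathcal B$ and $r^2\le1-1/(4N)$ for the block under consideration. Let $\tilde B$ be $B$ with $\chi$ replaced by the identity and $W$ removed. The difference $B-\tilde B$ is even, vanishes for $|s|,|t|\le1$, and has Hessian $O((1+|s|)/\mu)$. All moments of $\nu_\iota$ are finite, so the smoothed difference has Hessian $O(\mu^2)$ in the present region. Its gradient vanishes at $q=0$ and is therefore $O(\mu^2\|q\|)$.

The two terms of (8) containing $\lambda$ are even in every coordinate, also after smoothing, and each has pure second derivatives of size at most $\mu\lambda$. Invariance under coordinate sign changes also shows that smoothing turns $st$ into $st$ and $s\phi(\hat p)$ into $s\Phi_\iota(\hat p)$. Up to errors $O(\mu^2\|q\|)$, we get
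$$\begin{aligned}
\dot s&=-\omega t-\mu\theta^3\Phi_1(\hat p)-\mu\lambda_1s-J_l,\\
\dot t&=\omega s-\mu\lambda_2t,\\
\dot u&=-\psi_1(\hat u)-\theta^3s\,\partial_1\Phi_1(\hat p)-\mu\lambda_3u,\\
\dot v&=-\theta\psi_2(\hat v)+\theta^3s\,\partial_2\Phi_2(\hat p)-\mu\lambda_4v,
\end{aligned}\tag{14}$$
where $\lambda_1,\dots,\lambda_4\in[0,2\lambda]$ depend on $z$.

Following Chetaev's method for instability, define
$$S(q)=s^2+t^2-\frac{\mu\theta^5}{\omega}st+2\mu\theta^2sv-\theta(u^2+v^2).$$
For small $\theta$ and $\mu$,
$$S\ge\tfrac12r^2-2\theta\|p\|^2\ \text{ everywhere},\qquad|S-r^2|\le\frac1{20N}\ \text{ on }\mathcal B.\tag{15}$$
On $\mathcal B$ we have $\|p\|^2\le C\mu M$. Hence $r|v|\le C\sqrt\mu(r^2+M)$ and $\|q\|^2\le r^2+M$. Substituting (14) gives
$$\begin{aligned}
\frac{\dot S+J_l\,\partial_sS}{\mu}\ge{}&(\theta^5-4\lambda)r^2+2\theta\hat u\psi_1+2\theta^2\hat v\psi_2-2\theta^3s(\Phi_1+\psi_2)\\
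&+2\theta^5s^2(\partial_2\Phi_2-1)+2\theta^4s(\hat u\,\partial_1\Phi_1-\hat v\,\partial_2\Phi_2)-C\sqrt\mu(r^2+M).
\end{aligned}$$
By (13) and $r\le1$, the right side without its last term is at least
$$\tfrac34\theta^5r^2+c\theta^2M-C\theta^3M-C\theta^4r\varrho,$$
with $c,C$ independent of $\theta$. Moreover, $C\theta^4r\varrho\le\frac14\theta^5r^2+C^2\theta^3M$ and $|\partial_sS|\le3\|q\|$. Taking $\theta$ and then $\mu$ small, we conclude that
$$\dot S\ge\tfrac14\mu\theta^5(r^2+M)-3|J_l|\,\|q\|\qquad\text{if }z\in\mathcal B,\ r^2\le1-\frac1{4N}.\tag{16}$$

Suppose in addition that $r^2\le1/4$ and all blocks satisfy the bound in (12). Then $\|\mathbf s\|^2\le N-5/8$. The function $J$ vanishes for $\|\mathbf s\|^2\le N-1/2$, has Hessian $O(1/\mu)$, and is even in $s_l$. The argument used for $B-\tilde B$ gives $|J_l|\le C\mu^2|s_l|$. In this smaller region, therefore,
$$\dot S\ge\tfrac18\mu\theta^5(r^2+M).\tag{17}$$

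**Step 4: a dichotomy.** Let $q^k$ be block $l$ of $\bar z^k$, and let $S_k=S(q^k)$. We claim that $\liminf_kS_k<1/5$ implies $q^k\to0$. By (12), (15) and (17), $\dot S>0$ at every point of $\Lambda$ where $S\le1/5$ and $q\ne0$.

If $S_k$ did not converge, it would cross some interval $[a,b]$ downward infinitely often, with $a<b<1/5$ and $b\ne0$. Shift time to the last index of each crossing at which $S_k\ge b$. By the asymptotic Lipschitz bound of Appendix B, the durations of late crossings are bounded below. We obtain a limit path with $S=b$ at time zero and $S\le b$ for a positive time afterwards. This contradicts $\dot S>0$.

Thus $S_k$ converges, and $S$ equals a constant less than $1/5$ on $\Lambda$. Then $\dot S=0$ on $\Lambda$, which forces $q=0$ and proves the claim.

It remains to show that the event $\Omega_0=\{q^k\to0\}$ is null. Indeed, we then have $S\ge1/5$ on $\Lambda$, and (15) gives $r^2\ge3/20>(3/8)^2$.

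**Step 5: the sampling noise increases $S$.** Fix $z\in\mathcal B$ with $q_l=0$, and let $\Delta(\zeta)=(G(z+\mu\zeta)-G(z))/\mu$. Obtain $\zeta'$ from $\zeta$ by exchanging the coordinates $\xi_s,\xi_u$ of block $l$. This preserves $\mathcal P_1$. By (8), uniformly in such $z$,
$$\Delta(\zeta)-\Delta(\zeta')=H(\xi_u)-H(\xi_s)+O\big((\mu+\beta)(1+\|\zeta\|^2)\big).$$
By symmetry,
$$\mathbb E_{\mathcal P_1}[\Delta^2\xi_s^2]\ge\tfrac14\mathbb E_{\mathcal P_1}\big[\min\{\xi_s^2,\xi_u^2\}(\Delta(\zeta)-\Delta(\zeta'))^2\big].$$
The law of $(\xi_s,\xi_u)$ is rotation invariant and is not concentrated at zero. So the right side tends uniformly to a positive constant depending only on $\mathcal P_1$.

Let $\hat g^k$ be block $l$ of $\bar g^k$. Its $s$-coordinate is the average of $m_1$ independent copies of $\kappa_1\Delta\xi_s$. When $\bar z^k=z$, that coordinate has conditional second moment at least $c$, while $\mathbb E[\|\hat g^k\|^2|\mathcal F_k]\le C$. Both constants are independent of $\theta$. For small $\theta$, (15) gives
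$$\mathbb E[S(\hat g^k)\,|\,\mathcal F_k]\ge c>0.\tag{18}$$
By continuity and compactness, (18) holds with $c/2$ whenever $\bar z^k\in\mathcal B$ and $q^k$ is small enough.

**Step 6: $\Omega_0$ is null.** We follow the general strategy of the nonconvergence theorems in [18], [19], but give a direct proof. Put
$$d_k=\alpha_k\big(\mu(r^k)^2+\|p^k\|^2/\mu+\alpha_k\big),\qquad\Sigma_k=\sum_{k'\ge k}\alpha_{k'}^2,$$
where $r^k$ and $p^k$ belong to $q^k$. Summing $\alpha_k-\alpha_{k+1}\le C_\alpha\alpha_k\alpha_{k+1}$ shows that
$$\alpha_{k'}\le C_\alpha\Sigma_k\quad\text{for }k'\ge k.\tag{19}$$

Let $\varepsilon_k$ be $S(q^k-\alpha_k\hat g^k)$ minus its conditional mean. Since $S$ is quadratic, the conditional variance $V_k$ of $\varepsilon_k$ satisfies $V_k\le C_1\alpha_kd_k$. Here $C_1$ is deterministic and may depend on $\mu$ and the step sizes.

Since $\Lambda\subset\operatorname{int}\mathcal Z$, consensus and (10) show that no projection is active for large $k$. Then $q^{k+1}$ is $q^k-\alpha_k\hat g^k$ plus a vector of norm at most $\alpha_k\|e^k\|$. By (10), this vector changes $S$ by $o(d_k)$. On $\Omega_0$, eventually $\mu M=\|p^k\|^2/\mu$ and (17) and (18) apply. Thus, a.s. on $\Omega_0$, for all large $k$,
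$$S_{k+1}\ge S_k+c_1d_k+\varepsilon_k,\tag{20}$$
where $c_1>0$ is independent of $\mu$.

We first show that a.s. on $\Omega_0$,
$$S_k\ge-c_1\Sigma_k/4\quad\text{infinitely often}.\tag{21}$$
Otherwise $Y_k=-S_k>c_1\Sigma_k/4\ge c\alpha_k$ for all large $k$, and (20) gives
$$\log Y_{k+1}\le\log Y_k-c_1d_k/Y_k-\varepsilon_k/Y_k.$$
By (15), $Y_k\le\|p^k\|^2$. So $d_k/Y_k\ge\alpha_k/\mu$, which is not summable.

The martingale with increments $\mathbf 1_{\{Y_k>c_1\Sigma_k/4\}}\varepsilon_k/Y_k$ has conditional variances at most a constant times $d_k/Y_k$ at these indices. By the martingale strong law, it is $o(\sum d_k/Y_k)$. Hence $\log Y_k\le O(1)-c_1\tau_k/(2\mu)$. But $\alpha_{k+1}\ge\alpha_k/(1+C_\alpha\alpha_k)$ gives $\log\alpha_k\ge\log\alpha_0-C_\alpha\tau_k$. For $\mu<c_1/(2C_\alpha)$ this contradicts $Y_k\ge c\alpha_k$, which proves (21).

Let $\Omega_K$, $K\ge1$, be the part of $\Omega_0$ on which (20) holds for all $k\ge K$. Suppose that $k\ge K$ and $S_k\ge-c_1\Sigma_k/4$. On $\Omega_K$, sum (20) from $k$ onward. Bound half of each $d_{k'}$ using $d_{k'}\ge\alpha_{k'}^2$, and the other half using the variance bound and (19). Since $S_{k'}\to0$, for all large $K'$,
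$$-\sum_{k'=k}^{K'}\varepsilon_{k'}\ge\frac{c_1\Sigma_k}8+\frac{c_1}{2C_1C_\alpha\Sigma_k}\sum_{k'=k}^{K'}V_{k'}.$$
Applying (2) conditionally on $\mathcal F_k$ gives
$$\mathbb P(\Omega_K|\mathcal F_k)\le\Big(1+\frac{c_1^2}{16C_1C_\alpha}\Big)^{-1}<1\quad\text{on }\{S_k\ge-c_1\Sigma_k/4\}.$$
By Lévy's zero–one law, $\mathbb P(\Omega_K|\mathcal F_k)\to1$ a.s. on $\Omega_K$. In view of (21), every $\Omega_K$ is null, and so is $\Omega_0$. ∎

## Appendix D

*Proof of Lemma 4.3(iii).* Let $N\ge2$. Put $w=(\mathbf s,\mathbf t)$ and $\mathbf J=(J_l)_l$, and let $\mathbf W$ be the vector obtained by applying $W'$ to each coordinate of $w$.

The gradient of $J$ is radial, has norm at most $\beta\le1$, and vanishes on the unit ball. Hence $\langle\nabla J(\mathbf s),\mathbf s\rangle\ge\|\nabla J(\mathbf s)\|$, and smoothing gives $\langle\mathbf J,\mathbf s\rangle\ge\|\mathbf J\|-C\mu$. By (11), every limit path satisfies
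$$\frac{d}{d\tau}\frac{\|w\|^2}2\le C\mu-\|\mathbf W\|-\|\mathbf J\|.\tag{22}$$

Set $T=2\pi Q_1\cdots Q_N/Q$, so that $2\pi Q^{-2}\le\mu T\le CQ^{-2}$. For a given limit path, let $I_W$ and $I_J$ be the integrals of $\|\mathbf W\|$ and $\|\mathbf J\|$ over $[-T,0]$. Let $\tilde w$ be the free rotation through $w(0)$, with coordinates $\tilde s_l+\mathrm i\tilde t_l=r_l(0)e^{\mathrm i(\varphi_l+\omega_l\tau)}$. Variation of constants in (11) gives
$$\|w(\tau)-\tilde w(\tau)\|\le I_W+I_J+CQ^{-2},\qquad-T\le\tau\le0.\tag{23}$$

For each offset $\tau'\in[0,2\pi/Q)$, consider the times
$$\tau=-\tau'-2\pi j/Q,\qquad j=0,\dots,Q_1\cdots Q_N-1.\tag{24}$$
At these times the $l$-th phase lies on a grid of spacing $2\pi/Q_l$. By the Chinese remainder theorem, the phase vector visits each point of the product of these grids exactly once.

**Step 1: the phases align.** Choose a limit path such that $z(0)$ maximizes $\|w\|$ on $\Lambda$. Then (22) gives $I_W+I_J\le CQ^{-2}$. At one of the times (24), every phase is within $\pi/Q$ of zero, so $\|\tilde{\mathbf s}\|\ge\|w(0)\|\cos(\pi/Q)$. By (23),
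$$\max_\Lambda\|\mathbf s\|\ge\max_\Lambda\|w\|-C_2Q^{-2},\tag{25}$$
with $C_2$ independent of $\beta_0$.

**Step 2: the amplitude exceeds $a_N$.** We show that, for small $\beta_0$,
$$\max_\Lambda\|w\|>a_N+(C_2+2)Q^{-2}.\tag{26}$$
Suppose not. Then $\min_lr_l^2\le1-1/(2N)+CQ^{-2}$ on $\Lambda$. Let $S_{\min}$ be the smallest of the $N$ block values of $S$. By (15), any block attaining it has $r_l^2\le1-1/(4N)$. Since also $r_l\ge3/8$, (16) gives
$$\dot S_{\min}\ge c\mu-C\|\mathbf J\|$$
at almost every time along any limit path.

For a small constant $\epsilon>0$, choose a new limit path such that $z(0)$ maximizes $\epsilon\|w\|^2/2-S_{\min}$ on $\Lambda$. Integrating over $[-T,0]$ and using (22) gives $0\le\epsilon(C\mu T-I_W)-c\mu T+CI_J$. Fixing $\epsilon$ small enough, we obtain
$$\mu T+I_W\le CI_J.\tag{27}$$

We now bound $I_J$ from above. Put $a'=a_N-Q^{-2}$ and $\mathcal T=\{\tau\in[-T,0]:\|\mathbf s(\tau)\|>a'\}$. Outside $\mathcal T$,
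$$\|\mathbf J\|\le\nu_1(\mu\|\zeta\|\ge Q^{-2})\le\nu_1(\|\zeta\|\ge Q)\le C\mu^2,$$
because $N\ge2$ and all moments are finite.

By (22), the function $\frac12\max\{\|w\|,a'\}^2$ has derivative at most $C\mu-\|\mathbf J\|\mathbf 1_{\mathcal T}$ almost everywhere. Since (26) is assumed to fail, its oscillation is at most $CQ^{-2}$. Thus $I_J\le CQ^{-2}$. By (27) and (23), $\|w-\tilde w\|\le CQ^{-2}$ on $[-T,0]$.

For $\tau\in\mathcal T$ we have $\|\mathbf t\|^2=\|w\|^2-\|\mathbf s\|^2\le CQ^{-2}$. Hence $|\tilde t_l|\le C/Q$ for every $l$. As $r_l(0)\ge3/8$, every phase is then within $C/Q$ of $0$ or $\pi$. Each grid has spacing at least $\pi/Q$. So, for each offset $\tau'$, at most $C$ of the times (24) belong to $\mathcal T$. Integrating over $\tau'$ shows that $\mathcal T$ has measure at most $C/Q$. Therefore
$$I_J\le C\beta/Q+C\mu^2T\le C(\beta_0+\mu)Q^{-2}.$$
For small $\beta_0$ and $\mu$, this contradicts (27) and $\mu T\ge2\pi Q^{-2}$. This proves (26).

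By (25) and (26), some point of $\Lambda$ has $\|\mathbf s\|\ge a_N+2Q^{-2}$. At that point,
$$J\ge\beta(2Q^{-2}-\mu)\ge\beta_0Q^{-3}=\beta_0\mu^{3/(N+1)}.\qquad∎$$
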